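# When a Bandit Agent Keeps Discovering New Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent may discover, in the middle of play, an action it did not know existed. For adversarial bandits this is the branching problem of Gofer, Cesa-Bianchi, Gentile and Mansour (2013). With $N$ arms discovered over $T$ rounds, the previous regret bounds were $O(N\sqrt T)$ and $\Omega(\sqrt{NT})$. We close this gap with a rule that resembles the noninformative value expansion of Zhu et al. (2025): each new arm starts at a multiple of the average weight of the known arms. We prove that (1) the minimax regret is $\Theta(\min\{T,\sqrt{NT\ln N}\})$, and $\Theta(\min\{T,\sqrt{NT\ln(1+d)}\})$ against comparators that use at most $d\le N$ arms, and (2) these rates are attained without knowing $N$. Since the regret is $O(\sqrt{NT})$ when the branching tree is known in advance, unawareness costs a factor of exactly order $\sqrt{\ln N}$. We also give a high-probability bound against adaptive adversaries and determine the minimax rate when arms can depart.

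## 1 Introduction

An adversarial bandit agent repeatedly selects an arm and observes only that arm's loss [3]. If the $N$ arms are listed at the start, the optimal regret over $T\ge N$ rounds has order $\sqrt{NT}$ [1, 3]. Often no such list exists, because products, treatments and strategies are invented while the agent is learning.

Two established models describe this situation. In *branching bandits* [10], a new arm splits off from a parent and inherits its past, and the agent competes with the best lineage. In *sleeping bandits* [12], the agent competes with the best ranking of the arms, where a ranking always plays its highest available arm. In both models the comparator may move to a new arm at every discovery. Earlier analyses pay for each move as though the comparator could have moved to any arm, which leads to regret $N\sqrt T$. To our knowledge, the gap between this bound and $\sqrt{NT}$ has remained open since 2013.

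Our rule for new arms resembles an idea of Zhu, de Carvalho, Yang and He [18]. Their reinforcement learning agent keeps values only on its *aware domain*. It initialises a newly discovered state with the average over that domain, and they argue that this expansion preserves optimism. We average the weights of a bandit algorithm, and multiply the average by a factor $\kappa\ge1$. For a suitable link between values and weights, the multiplier divides the cost of each comparator move by $\kappa$. It raises the cost of each discovery only to order $\ln(1+\kappa)$.

Choosing $\kappa$ of order $d$ gives regret $9\sqrt{NT\ln(1+d)}$ against comparators that use $d$ arms. The earlier dependence on $d$ was $\sqrt d$. A construction with $\log_2 d$ simultaneous time scales shows that the remaining logarithm is necessary.

## 2 Related Works

**Branching and sleeping arms.** Gofer et al. [10] measure a lineage by the product $\Pi$ of the branching degrees along it, and $\ln\Pi$ can have order $N$. They obtain the optimal worst-case rate $\sqrt{NT}$ under full information. Under bandit feedback, their variant of Exp3 gives order $\sqrt{NT\ln\Pi}$ when tuned to $\Pi$. Kleinberg et al. [12] obtain ranking regret $O(N\sqrt{T\ln N})$ for arbitrary availability. Their lower bound $\Omega(N\sqrt T)$ uses arms that become unavailable. Nguyen and Mehta [16] bound the regret against each single arm over its available rounds, which does not control a comparator that changes arms. Growing and dying sets of experts have been studied under full information [14, 17], and arriving or expiring arms under stochastic rewards [4, 9].

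**Awareness.** Growing awareness comes from decision theory [11]. In reinforcement learning, Chen et al. [5] and Zhu et al. [18] consider a state space that is discovered during play, with one fixed policy as the comparator. Zhu et al. assume that unknown states are no better than the average known state. We assume nothing about the quality of new arms.

**Techniques.** The expansion rule, and the plan of showing that it preserves optimism, have analogues in [18]. A related initialisation under full information appears in [14]. Our base learner is an implicitly normalised forecaster [1, 2], which behaves like the log-barrier method [8] on large weights. Theorem 3 uses implicit exploration [13, 15], with a rate that we make depend on the age of the arm. The change of measure in the lower bound follows [3]. Hiding a good arm in an under-explored interval appears in [6], and hiding a dyadic time scale appears in [7].

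## 3 Notations and Preliminaries

**Bandits with fixed arms.** Losses lie in $[0,1]$, and $[n]=\{1,\dots,n\}$. An *oblivious* adversary fixes the instance before play. An *adaptive* adversary may react to the agent's earlier actions. We use the following result.

**Fact 1** ([3], Theorem 5.1). For $K\ge2$ arms and $T\ge1$ rounds, there is a distribution over loss sequences on which every algorithm has expected regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ against the best arm.

**Values, weights and level.** Each known arm $j$ has a value $V(j)$, measured as a cost, and parameters $\eta_j,\theta_j>0$. Define
$$\psi_j(x)=\frac{\theta_j}{e^{\eta_j\theta_jx}-1},\qquad x>0 .$$
The *level* is the number $\lambda<\min_jV(j)$ that satisfies
$$\sum_j\psi_j\big(V(j)-\lambda\big)=1. \tag{1}$$
It exists and is unique, because the left side increases continuously from $0$ to $\infty$ on this range. The *weight* of arm $j$ is $p(j)=\psi_j(V(j)-\lambda)$.

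## 4 Growing Awareness in an Adversarial Bandit Environment

### 4.1 Describing Discovery Mathematically

**An example of a shop window.** A shop displays one product each day and observes only how that product sells. New products are launched without notice. A manager with a fixed preference order displays the best product launched so far. This manager changes the display only on a launch day, and only to a product launched that day.

We number arms in order of discovery and borrow two terms from [18].

**Definition 1 (aware domain and aware moment).** The aware domain in round $t$ is $[n_t]$, where $1\le n_1\le\dots\le n_T=N$. The aware moment of arm $i$ is $\tau(i)=\min\{t:n_t\ge i\}$.

**Definition 2 (adoption path).** An adoption path $\pi$ of length $k$ is a sequence of arms $i_1,\dots,i_k$ with $1=\tau(i_1)<\dots<\tau(i_k)$. In round $t$ it plays the last of these arms discovered so far, which we denote by $\pi_t$.

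### 4.2 Bandits with Growing Awareness

In round $t$, the adversary announces $n_t$ and secretly fixes $\ell_t\in[0,1]^{n_t}$. The agent draws $A_t\in[n_t]$ and observes $\ell_t(A_t)$. It knows $T$, but neither $N$ nor the future aware moments.

**Branching benchmark.** Each arm with $\tau(i)>1$ is announced together with a parent that was discovered in an earlier round. The parent remains available. The *lineage* of $i$ is its chain of ancestors, ending in $i$. This is the model of [10] in which a new arm inherits its parent's cumulative loss exactly. Every lineage is an adoption path.

**Ranking benchmark.** A ranking changes its action only when a newly discovered arm outranks the current one, so it follows an adoption path. Conversely, the path $i_1,\dots,i_k$ is followed by any ranking that begins $i_k,i_{k-1},\dots,i_1$. Rankings and adoption paths therefore give the same benchmark.

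### 4.3 Scaled Averaging for Expansion to Newly Aware Arms

**Algorithm of the expansion.** New arms are inserted one at a time, and the level is recomputed after each insertion. When arm $i\ge2$ is inserted, let $\theta_i$ be the average weight of the arms already present:
$$\theta_i=\frac1{i-1}\sum_{j<i}p(j)=\frac1{i-1}.$$
Given a multiplier $\kappa_i\ge1$, we give the new arm the value whose weight at the current level is $\kappa_i\theta_i$:
$$V(i)=\lambda+c_i,\qquad c_i=\frac{\ln(1+1/\kappa_i)}{\eta_i\theta_i}. \tag{2}$$
The first arm is inserted by (2) with $\lambda=0$ and $\theta_1=\kappa_1=1$.

In each round the agent will add nonnegative loss estimates $\hat\ell_t$ to the values. The expansion keeps these values optimistic for all adoption paths at once, up to the *entry fees* $c_i$. The proof is in Appendix A.

**Lemma 1.** For every adoption path $\pi=(i_1,\dots,i_k)$, at the end of every round $t$,
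$$V(\pi_t)\le\sum_{s\le t}\hat\ell_s(\pi_s)+\sum_{m:\ \tau(i_m)\le t}c_{i_m}.$$

Zhu et al. observe that a multiplier below one can destroy optimism. Here a multiplier above one strengthens it, since $c_i\le1/(\eta_i\theta_i\kappa_i)$.

### 4.4 Learning While the Arm Set Grows

**Algorithm of INF-GA.** The implicitly normalised forecaster with growing awareness takes a parameter $d\in\{1,2,\dots\}\cup\{\infty\}$. It ignores any announced parents.

**(0) Initialisation.** Start with no arms. For each future arm $i$, use
$$\kappa_i=\min\{d,i\},\qquad \eta_i=\sqrt{i\ln(1+\kappa_i)/T}.$$

**(1) Expansion.** In round $t$, insert every newly discovered arm by (2).

**(2) Decision making.** Draw $A_t$ from the current weights $p_t$.

**(3) Updating values.** Add
$$\hat\ell_t(j)=\frac{\ell_t(j)\,\mathbb 1\{A_t=j\}}{p_t(j)+\gamma_t(j)}$$
to each $V(j)$, recompute the level, and return to step (1). We take $\gamma_t(j)=0$ except in Theorem 3.

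## 5 Theoretical Analysis

### 5.1 Minimax Regret under Growing Awareness

**Oracle agent.** The oracle knows all losses and follows the best adoption path of length at most $d$. The regret against it is
$$\mathcal R_d=\sum_{t=1}^T\ell_t(A_t)-\min_{\pi:\ \text{length}\le d}\ \sum_{t=1}^T\ell_t(\pi_t).$$
Thus $\mathcal R_\infty$ equals the ranking regret and is at least the branching regret.

**Theorem 1.** Against every oblivious adversary, INF-GA with parameter $d$ satisfies
$$\mathbb E\,\mathcal R_d\le9\sqrt{NT\ln(1+\min\{d,N\})}.$$

**Theorem 2.** Let $N\ge2$, $1\le d\le N$ and $T\ge1$. For every algorithm there is an oblivious branching instance with at most $N$ arms, all of whose lineages have length at most $d$, on which the expected regret against the best lineage is at least
$$\frac1{400}\min\Big\{T,\sqrt{NT\ln(1+d)}\Big\}.$$
This holds even if the algorithm knows all aware moments in advance.

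The proofs are in Appendices B and C. Regret never exceeds $T$, so the two theorems give the following.

**Corollary 1.** With at most $N\ge2$ arms and an oblivious adversary, the minimax expected regret is $\Theta(\min\{T,\sqrt{NT\ln N}\})$ for both the branching and the ranking benchmark.

**Remark 1.** An agent that knows the branching tree can treat the $N$ lineages as fixed arms and obtain regret $O(\sqrt{NT})$ [1]. An agent that observes all losses obtains the same rate without knowing the tree [10]. The extra factor $\sqrt{\ln N}$ arises only when unawareness and bandit feedback occur together.

**Comparison with existing methods.** A lineage with degree product $\Pi$ has length at most $1+\log_2\Pi$. With the corresponding tuning, Theorem 1 therefore replaces $\ln\Pi$ in the bound of [10] by $\ln(2+\log_2\Pi)$. Table 1 lists the rates, omitting constants and the cap at $T$.

*Table 1: Regret bounds for a growing set of arms.*

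| Method | Restricted comparator | Unrestricted comparator |
|---|---|---|
| Exp3.S [3] | $\sqrt{dNT\ln(NT)}$ | $N\sqrt{T\ln(NT)}$ |
| Exp4 over rankings [12] | – | $N\sqrt{T\ln N}$ |
| Branching Exp3 [10] | $\sqrt{NT\ln\Pi}$ | $N\sqrt T$ |
| Earlier lower bound [3] | $\sqrt{NT}$ | $\sqrt{NT}$ |
| **Theorems 1 and 2** | $\sqrt{NT\ln(1+d)}$ | $\sqrt{NT\ln N}$ |

**Proof sketch.**

*Step 1: Bound the comparator.* By Lemma 1, the smallest value is at most the comparator's estimated loss plus $d$ entry fees.

*Step 2: Bound the agent.* A smoothed minimum of the values grows by the agent's estimated loss, less a variance term. Inserting arm $i$ lowers it by at most $\ln(1+\kappa_i)/\eta_i$.

*Step 3: Hide good arms at all scales.* For the lower bound, each dyadic time interval hides a good arm with probability about $1/\log_2d$. These intervals cover a constant fraction of the horizon. The agent must divide its exploration among all scales and misses most of the gain.

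### 5.2 Adaptive Adversaries and Departing Arms

There can be $2^{N-1}$ adoption paths, so a union bound with a uniform exploration rate would bring back the rate $N\sqrt T$. We avoid this by giving younger arms more implicit exploration.

**Theorem 3.** Run INF-GA with $d=\infty$ and
$$\gamma_t(j)=\eta_j\theta_j+\frac{\sqrt{n_t/T}}{n_t-j+1}.$$
Let both losses and discoveries be chosen adaptively. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal R_\infty\le35\sqrt{NT}\,\ln(2N/\delta).$$

Now let each arm be available during an interval of rounds, with the available set announced in each round. Suppose that between $1$ and $K$ arms are available at any time, and that at most $D$ arms leave before the last round.

**Theorem 4.** For known $K\ge2$ and $D\ge0$, the minimax expected ranking regret against oblivious adversaries is
$$\Theta\Big(\min\Big\{T,\sqrt{KT(D+\ln K)}\Big\}\Big).$$

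All arrivals together thus cost about as much as $\ln K$ departures. The proofs are in Appendices D and E.

### 5.3 Computational Complexity and Space Complexity

INF-GA stores one value per aware arm, so it uses $O(N)$ space. It solves the monotone scalar equation (1) at most $T+N$ times, and each evaluation of that equation takes $O(N)$ operations. This is the same kind of normalisation as in the forecaster for fixed arms [1]. Our bounds assume it is carried out exactly. Paths and rankings are never enumerated.

## 6 Conclusion

Initialising each new arm at a scaled average of the known weights gives the optimal regret for adversarial bandits with a growing arm set. The rate is $\sqrt{NT\ln N}$ for both the branching and the ranking benchmark.

**Applicability.** The matching bounds concern expected regret against oblivious adversaries. For constant $\delta$, Theorem 3 exceeds the lower bound by a factor of order $\sqrt{\ln N}$, and we do not claim that it is tight. The refined rate in $d$ uses $d$ as an input. We do not treat Markov decision processes in which new actions change the dynamics.

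## Appendix A: Optimism and the Cost of Expansion

This appendix is deterministic. It applies to all nonnegative estimates and all positive parameters $\eta_i,\theta_i,\kappa_i$ with $\kappa_1\theta_1=1$.

**Proof of Lemma 1.** After the first insertion the level is $0$, because $\psi_1(c_1)=1$. Each further insertion adds a positive term to (1) and so lowers the level. Hence $V(i_1)\le c_{i_1}$ before the first draw.

In each round $t$, the update adds $\hat\ell_t(\pi_t)$ to both sides of the claim. When $i_{m+1}$ is inserted, the level lies below every existing value, so
$$V(i_{m+1})=\lambda+c_{i_{m+1}}<V(i_m)+c_{i_{m+1}}.$$
The claim follows by induction. ∎

**Lemma 2.** For every adoption path $\pi=(i_1,\dots,i_k)$,
$$\sum_{t=1}^T\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\pi_t)\big)\le\sum_{i=1}^N\frac{\ln(1+\kappa_i)}{\eta_i}+\sum_{m=1}^k\frac1{\eta_{i_m}\theta_{i_m}\kappa_{i_m}}+\sum_{t=1}^TS_t,$$
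where $S_t=\frac12\sum_{j\le n_t}\eta_j\,p_t(j)\big(p_t(j)+\theta_j\big)\hat\ell_t(j)^2$.

*Proof.* Let
$$\Phi_j(x)=-\frac1{\eta_j}\ln\big(1-e^{-\eta_j\theta_jx}\big)=\frac1{\eta_j}\ln\Big(1+\frac{\psi_j(x)}{\theta_j}\Big)>0.$$
Differentiation gives $\Phi_j'=-\psi_j$ and $\Phi_j''=\eta_j\psi_j(\psi_j+\theta_j)$. In particular, $\Phi_j''$ is decreasing. Define
$$F=\max_{\mu<\min_jV(j)}\Big\{\mu-\sum_j\Phi_j\big(V(j)-\mu\big)\Big\},$$
with $F=0$ before the first insertion. The objective is concave in $\mu$, and its derivative vanishes exactly at the solution of (1). So the maximiser is the level $\lambda$, and $F<\lambda<\min_jV(j)$.

When arm $i$ is inserted, the previous level remains a feasible choice of $\mu$. Hence $F$ falls by at most $\Phi_i(c_i)=\ln(1+\kappa_i)/\eta_i$. This includes the first insertion, with $\mu=0$.

When $\hat\ell_t\ge0$ is added, the previous level again remains feasible. For $y\ge0$, Taylor's theorem gives
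$$\Phi_j(x+y)\le\Phi_j(x)-\psi_j(x)y+\tfrac12\Phi_j''(x)y^2.$$
Hence $F$ changes by at least $\langle p_t,\hat\ell_t\rangle-S_t$.

Summing all changes yields
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-S_t\big)-\sum_i\frac{\ln(1+\kappa_i)}{\eta_i}\le F_{\rm final}<V(\pi_T).$$
Now apply Lemma 1 and $c_i\le1/(\eta_i\theta_i\kappa_i)$. ∎

## Appendix B: Proof of Theorem 1

Put $b=\ln(1+\min\{d,N\})\ge\ln2$. We use $1/i\le\theta_i\le2/i$ and $\sum_{i\le N}i^{-1/2}\le2\sqrt N$.

The first sum on the right of Lemma 2 equals $\sum_i\sqrt{T\ln(1+\kappa_i)/i}$, which is at most $2\sqrt{NTb}$.

In the second sum, arm $i$ contributes at most $\kappa_i^{-1}\sqrt{iT/\ln2}$. The arms with $i\le d$ have $\kappa_i=i$ and contribute at most $2\sqrt{NT/\ln2}$ in total. The remaining arms of the path have $\kappa_i=d$ and number at most $d$, so they contribute at most $\sqrt{NT/\ln2}$. The first two sums together are therefore at most
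$$\big(2+3/\ln2\big)\sqrt{NTb}\le6.4\sqrt{NTb}. \tag{3}$$

The parameters also satisfy
$$\max_{j\le N}\eta_j\le\sqrt{Nb/T},\qquad\sum_{j\le N}\eta_j\theta_j\le4\sqrt{Nb/T}. \tag{4}$$
Given the past, $\hat\ell_t(j)$ has mean $\ell_t(j)$, and $p_t(j)\hat\ell_t(j)^2$ has mean at most $1$. By (4), $\mathbb E S_t\le2.5\sqrt{Nb/T}$.

The adversary is oblivious, so the best path is deterministic. Taking expectations in Lemma 2 for this path gives $\mathbb E\mathcal R_d\le8.9\sqrt{NTb}$. ∎

## Appendix C: Proof of Theorem 2

If $T\le N$ or $d<2^{20}$, reveal all $N$ arms in round $1$ and apply Fact 1. In the first case it gives $T/20$. In the second case it suffices because $\ln(1+d)<14$. We may therefore assume $2^{20}\le d\le N<T$.

**Step 1: Arms and losses.** Set
$$J=\lfloor\log_2d\rfloor,\quad M=2^J,\quad r=\lfloor N/M\rfloor,\quad L=\lfloor T/M\rfloor,\quad T'=ML,$$
$$\Delta=\min\Big\{\frac14,\ \frac1{10}\sqrt{\frac{rJ}{2L}}\Big\}.$$
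Split the first $T'$ rounds into $M$ phases of length $L$. All later losses are zero. At the start of each phase, $r$ arms are discovered.

A *block* is a dyadic interval of phases of size $2,4,\dots,M$. Each phase lies in exactly $J$ blocks. The *candidates* of a block $B$ are the $K_B=r|B|/2$ arms discovered in its first half. Its second half contains $T_B=L|B|/2$ rounds.

Independently for each block, declare $B$ *active* with probability $1/J$. If it is active, draw a uniformly random candidate $a_B$. Otherwise set $a_B=\varnothing$. Given these choices, the losses are independent Bernoulli variables. Arm $a_B$ has mean $\frac12-\Delta$ during the second half of $B$, and every other mean is $\frac12$.

For two phases $u<v$, exactly one block has $u$ in its first half and $v$ in its second half. Consequently:

> (∗) For each arm and each round, at most one block has that arm as a candidate and that round in its second half.

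**Step 2: Parents.** For a phase $v\ge2$, consider the active blocks contained in $[v-1]$. Those that are maximal under inclusion are disjoint. If $B$ is the last of them, let $a_B$ be the parent of every arm discovered in phase $v$. If there are none, let the parent be arm $1$.

Parents come from earlier phases, so each lineage has length at most $M\le d$. Also, the parents announced up to the end of a block $B$ do not depend on $a_B$.

**Step 3: A good lineage.** Let $B_1,\dots,B_q$ be the maximal active blocks of the whole instance, in time order. Every active block lies inside one of them. Hence the parent of an arm discovered during $B_{s+1}$ is either $a_{B_s}$ or an arm discovered in an earlier phase of $B_{s+1}$.

Following parents from $a_{B_{s+1}}$, we therefore reach $a_{B_s}$ through a child discovered after $B_s$ has ended. It follows that the lineage of $a_{B_q}$ plays $a_{B_s}$ throughout the second half of $B_s$, for every $s$. If no block is active, use the lineage of arm $1$.

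Each phase is covered by an active block with probability $1-(1-1/J)^J>0.6$. So the second halves of $B_1,\dots,B_q$ contain at least $0.3\,T'$ rounds in expectation. No mean exceeds $\frac12$, so this lineage has expected loss at most
$$T'/2-0.3\,\Delta T'. \tag{5}$$

**Step 4: The agent's gain in one block.** Let $X_{B,a}$ count the pulls of candidate $a$ during the second half of $B$. The agent's expected loss is $T'/2-\Delta G$, where
$$G=\frac1J\sum_B\frac1{K_B}\sum_a\mathbb E[X_{B,a}\mid a_B=a].$$
Write $\nu_{B,a}=\mathbb E[X_{B,a}\mid a_B=\varnothing]$ and $\nu_B=\sum_a\nu_{B,a}$. By (∗), $\sum_{B,a}X_{B,a}\le T'$. Each block is inactive with probability at least $\frac12$, so
$$\sum_B\nu_B\le2T'. \tag{6}$$

Fix $B$ and $a$. Consider the joint law of $(a_{B'})_{B'\ne B}$ and the agent's history up to the end of $B$, first given $a_B=\varnothing$ and then given $a_B=a$. The other hidden choices have the same law in both cases, and by Step 2 they determine the announced parents. By (∗), the loss distributions differ only at the pulls counted by $X_{B,a}$, where the means are $\frac12$ and $\frac12-\Delta$ respectively.

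By the chain rule, the relative entropy of the first law with respect to the second is
$$-\tfrac12\ln(1-4\Delta^2)\,\nu_{B,a}\le4\Delta^2\nu_{B,a}.$$
Since $0\le X_{B,a}\le T_B$, Pinsker's inequality gives
$$\mathbb E[X_{B,a}\mid a_B=a]\le\nu_{B,a}+\Delta T_B\sqrt{2\nu_{B,a}}.$$

**Step 5: Summing over blocks.** We have $T_B/K_B=L/r$ and $\sum_BT_B=JT'/2$. Jensen's inequality, the Cauchy–Schwarz inequality and (6) give
$$\begin{aligned}
G&\le\frac1J\sum_B\Big(\nu_B+\Delta T_B\sqrt{2\nu_B/K_B}\Big)\\
&\le\frac{2T'}J+\frac\Delta J\sqrt{4T'\cdot\frac{LJT'}{2r}}
=T'\Big(\frac2J+\Delta\sqrt{\frac{2L}{rJ}}\Big)\le0.2\,T'.
\end{aligned}$$
The last step uses $J\ge20$ and the definition of $\Delta$.

By (5), the expected regret is at least $0.1\,\Delta T'$. Finally, $T'\ge T/2$, $r/L\ge N/(2T)$ and $J\ge\ln(1+d)$, so
$$0.1\,\Delta T'\ge\frac1{400}\min\Big\{T,\sqrt{NT\ln(1+d)}\Big\}.$$
The instance was drawn independently of the agent, so some fixed realisation attains this bound. ∎

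## Appendix D: Proof of Theorem 3

Let $\mathbb E_t$ condition on everything before the draw of $A_t$, including $n_t$ and $\ell_t$. Put $b=\ln(1+N)$ and $\Lambda=\ln(2N/\delta)$. Lemma 2, (3) and (4) hold on every realisation.

**Step 1: The agent's loss.** Let $Z_t=\sum_j\gamma_t(j)\hat\ell_t(j)\in[0,1]$. Then $\ell_t(A_t)=\langle p_t,\hat\ell_t\rangle+Z_t$. Since $\langle p_t,\hat\ell_t\rangle\le1$ and $\gamma_t(j)\ge\eta_j\theta_j$,
$$S_t\le\tfrac12\sum_j\eta_j\big(p_t(j)+\theta_j\big)\hat\ell_t(j)\le\tfrac12\sqrt{Nb/T}+\tfrac12Z_t.$$
By (4),
$$\mathbb E_tZ_t\le\sum_j\gamma_t(j)\le\sqrt{N/T}\,\big(4\sqrt b+1+\ln N\big).$$
As $e^x\le1+2x$ on $[0,1]$, the variable $\exp\sum_t(Z_t-2\mathbb E_tZ_t)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_tZ_t\le2\sqrt{NT}\,\big(4\sqrt b+1+\ln N\big)+\Lambda. \tag{7}$$

**Step 2: One segment of a path.** Fix integers $1\le i\le j$ and put $g=\sqrt{j/T}/(j-i+1)$. The map $n\mapsto\sqrt n/(n-i+1)$ is decreasing for $n\ge i$. Hence $\gamma_t(i)\ge g$ whenever $i\le n_t\le j$.

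In such a round, set $u=g\ell_t(i)/p_t(i)$. If $A_t=i$, then $g\hat\ell_t(i)\le u/(1+u)\le\ln(1+u)$. Therefore
$$\mathbb E_t\,e^{g\hat\ell_t(i)}\le1+p_t(i)u\le e^{g\ell_t(i)}.$$
Multiplying over these rounds and applying Markov's inequality shows that
$$\sum_{t:\ i\le n_t\le j}\big(\hat\ell_t(i)-\ell_t(i)\big)\le(j-i+1)\sqrt{\frac Tj}\,\ln\frac{2j^2(j+1)}\delta \tag{8}$$
fails with probability at most $\delta/(2j^2(j+1))$. Summed over all pairs $i\le j$, these probabilities total $\delta/2$.

**Step 3: All paths.** Assume that (7) and all instances of (8) hold. For any adoption path, put $i_{k+1}=N+1$. The path plays $i_m$ exactly when $i_m\le n_t\le i_{m+1}-1$, and these ranges are disjoint subsets of $[N]$.

For $j\le N$, the logarithm in (8) is at most $3\Lambda$. Also, $(j-i+1)/\sqrt j\le\sum_{n=i}^jn^{-1/2}$. Hence
$$\sum_t\big(\hat\ell_t(\pi_t)-\ell_t(\pi_t)\big)\le6\sqrt{NT}\,\Lambda.$$
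Combining this with Lemma 2, (3) and Step 1 gives
$$\mathcal R_\infty\le\sqrt{NT}\,\big(18.9\sqrt b+3(1+\ln N)+7.5\Lambda\big).$$
The theorem follows from $\sqrt b\le1.21\Lambda$ and $1+\ln N\le1.45\Lambda$. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Restart the algorithm whenever an arm has left, which creates at most $D+1$ epochs. Within an epoch the available set only grows. It therefore contains at most $K$ arms, and every ranking follows an adoption path.

Use $\eta_i=\eta$ and $\theta_i=1/K$ for all arms. Use $\kappa_i=K$ for the first arm inserted in an epoch and for arms that arrive after the epoch's first round. Use $\kappa_i=1$ for the others. Then $\kappa_1\theta_1=1$, and $\mathbb ES_t\le\eta$ in every round.

Consider an epoch with $T_e$ rounds and $N_e$ arrivals after its first round. Lemma 2 bounds its expected regret by
$$\frac{K\ln2+(N_e+1)\ln(1+K)}\eta+\frac{K+N_e}\eta+\eta T_e.$$
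Every arm either leaves or is available in round $T$, so $\sum_eN_e\le K+D$. The total regret is thus $O\big(K(D+\ln K)/\eta\big)+\eta T$. Take $\eta=\sqrt{K(D+\ln K)/T}$.

**Lower bound.** Theorem 2 with $N=d=K$ gives $\Omega(\min\{T,\sqrt{KT\ln K}\})$ without any departures.

For the other term, use $E=\min\{D+1,T\}$ phases of $L=\lfloor T/E\rfloor$ rounds, followed by zero losses. In each phase, draw losses for the $K$ available arms from an independent copy of the distribution in Fact 1. Between phases, remove the arm with the smallest loss in the phase just ended and add a new arm.

Rank the phase winners first, in time order. This ranking plays the winner of each phase throughout that phase, because all earlier winners have left. Applying Fact 1 in each phase, conditionally on the past, gives expected regret at least
$$\frac E{20}\min\{L,\sqrt{KL}\}\ge\frac1{40}\min\Big\{T,\sqrt{K(D+1)T}\Big\}.$$
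The larger of the two lower bounds has the stated order. ∎
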